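# The Complexity of Co-optimizing Consumption and EV Charging under Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational limits of the procrastination threshold policy of Jeon, Tong, and Zhao, which co-optimizes one electric vehicle and flexible consumption under independent renewables. We prove a dichotomy for every fixed household with a time-invariant, piecewise quadratic utility, taking finitely supported renewable distributions as input. If the demand curve is a step function between the lowest sell rate and the highest retail rate, a polynomial-size table describes an optimal policy and can be computed with a counting oracle. Otherwise, deciding whether to charge is PSPACE-complete, and off-line computation cannot always produce a polynomial-size optimal controller unless PSPACE ⊆ P/poly. When the charger capacity and the off-peak retail rate are also inputs, computing one threshold is PSPACE-hard even with a single quadratic load and i.i.d. renewables. These lower bounds concern exponentially fine accuracy. An error of an inverse-polynomial fraction of the charger capacity is attainable in polynomial time.

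## I. Introduction

We ask how far the optimal scheduling of electric vehicle (EV) charging and household consumption under net energy metering (NEM) can be simplified. Jeon, Tong, and Zhao [1] formulated this problem as a stochastic dynamic program (DP) and showed that its solution is a *procrastination threshold policy*. One threshold per interval determines charging when the household imports, and another when it exports. Under independent renewables, both can be computed off-line.

Between importing and exporting lies a net-zero zone, where the EV and the flexible loads compete for renewable energy. The decision there depends on the derivative of the value function. It is natural to hope that this derivative also has a short description. The problem is convex, its actions are continuous, and its only endogenous state is a scalar with deterministic dynamics.

We determine when such a description exists. Under a standard complexity assumption, it exists exactly when the household's demand curve has no sloped piece within the range of the tariff. Quadratic utilities, which are used in the experiments of [1], give a sloped piece whenever consumption responds to prices in that range.

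### A. Related works

Without an EV, optimal consumption under NEM has a closed form [2]. The model of [1] was extended to storage in [3] and to Markovian renewables in [4]. The policy in [4] has three procrastination parameters, which are functions of the state. Our lower bounds apply to the cost of evaluating such functions. They do not contradict the structural theorems of these papers.

The closest lower bounds are counting reductions. Single-item stochastic inventory control is #P-hard [5], and related hardness results and approximation schemes appear in [6], [7]. Sutter et al. [8, Prop. 5.1] showed that the optimal first action of a one-dimensional continuous convex DP with quadratic costs is #P-hard to compute. This is the strongest published lower bound we know for such programs. The classical PSPACE-hardness results [9], [10] let decisions affect the distribution of later randomness, which cannot happen here.

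Our proofs use several known ideas: subset-sum encodings of quantified formulas [11], [12], storing a signal together with its negation [13], generalized base-stock policies [14], and space-efficient simulation of parallel computation [15]. The new step is to make the Bellman recursion of [1] perform Boolean operations on an exponentially long array.

### B. Summary of results and contributions

- We classify all fixed households with time-invariant, piecewise quadratic utilities. The charging decision is PSPACE-complete if the demand curve has a sloped piece in the tariff range, and is in $\mathrm P^{\#\mathrm P}$ otherwise (Theorem 1).
- Unless PSPACE ⊆ P/poly, the same condition decides whether unlimited off-line computation can always produce a small optimal controller (Theorem 2).
- One procrastination threshold is PSPACE-hard to compute to exponentially fine accuracy if the demand curve is sloped at the off-peak retail rate. Hardness persists for i.i.d. renewables when that rate and the charger capacity are inputs (Theorem 3).
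- Coarser approximation is tractable (Proposition 1), while an exact threshold can have exponentially many digits (Proposition 2).

We write $x^+=\max\{x,0\}$ and $[x]_a^b=\min\{b,\max\{a,x\}\}$. The indicator is $\mathbb 1\{\cdot\}$, and $\|\cdot\|$ is the supremum norm. All proofs are in the Appendix.

## II. Problem Formulation

We use the model of [1] on the intervals $t=0,\dots,T-1$.

### A. EV charging and consumption model

The renewables $r_t\ge0$ are independent, with distributions $f_t$. After observing $r_t$ and the remaining charging demand $y_t$, the household chooses charging $v_t\in[0,\min\{y_t,\bar v\}]$ and consumption $\mathbf d_t\in[\mathbf 0,\bar{\mathbf d}]$. Then $y_{t+1}=y_t-v_t$.

The utility $U(\mathbf d)$ is a sum of concave device utilities. The *demand curve* $l(p)$ is the largest total consumption among the maximizers of $U(\mathbf d)-p\mathbf 1^\top\mathbf d$.

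### B. NEM TOU tariff model

Net consumption $z=v+\mathbf 1^\top\mathbf d-r$ costs $\Phi_t(z)=\pi_t^+z^+-\pi_t^-(-z)^+$. Under the time-of-use (TOU) tariff, the horizon consists of an off-peak period, an on-peak period, and a second off-peak period. Each may contain any number of intervals, including zero.

### C. EV charging and consumption co-optimization

Optimizing consumption gives the convex stage cost
$$c_t(v,r)=\min_{\mathbf d}\{\Phi_t(v+\mathbf 1^\top\mathbf d-r)-U(\mathbf d)\}.$$
The negative of the optimal expected surplus satisfies $C_T(y)=\gamma y$ and
$$C_t(y)=\mathbb E\min_{0\le v\le\min\{y,\bar v\}}\{c_t(v,r_t)+C_{t+1}(y-v)\}.\tag{1}$$

Let $M_t$ be the right derivative of $C_t$, extended by zero to $y<0$. For $0<p\le\gamma$, put $Q_t(p)=\min\{y:M_t(y)\ge p\}$.

A procrastination threshold $\tau_t$ is any point with $M_{t+1}(\tau_t-)\le\pi_t^+\le M_{t+1}(\tau_t)$, for example $Q_{t+1}(\pi_t^+)$. The threshold $\delta_t$ is defined in the same way from $\pi_t^-$. The net-zero zone of [1] is
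$$l(\pi_t^+)+[y-\tau_t]_0^{\bar v}\le r\le l(\pi_t^-)+[y-\delta_t]_0^{\bar v}.$$

A *household* consists of $U$, $\bar{\mathbf d}$, $\bar v>0$, the four rates, and $\gamma$. An *instance* consists of the period lengths and a list of the $T$ renewable distributions. For a fixed household we study the following problem.

**CHARGE.** Given an instance and a rational state $(y_0,r_0)$ with $y_0>0$, does every optimal action have $v_0>0$?

### D. Model assumptions

**A1.** The rates satisfy $0<\pi^-_{\rm off}<\pi^-_{\rm on}<\pi^+_{\rm off}<\pi^+_{\rm on}<\gamma$.

**A2.** Device utilities are time-invariant, continuous, concave, and piecewise quadratic with finitely many pieces. Each $f_t$ is an explicit finite list of atoms and probabilities. All data are rational and written in binary.

These assumptions hold throughout. Under A2, $l$ is nonincreasing and piecewise affine, possibly with jumps. We call the household **curved** if $l$ has nonzero slope on some subinterval of $(\pi^-_{\rm off},\pi^+_{\rm on})$.

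## III. Complexity of the Optimal EV Owner Decision

We first treat the policy and then its thresholds.

### A. Optimal EV charging policy

**Theorem 1 (Dichotomy).** *Fix a household satisfying A1–A2.*

*(a) If it is curved, CHARGE is PSPACE-complete. Hardness holds for horizons within one pricing period, distributions with at most 35 atoms each, and states in the net-zero zone.*

*(b) If it is not curved, CHARGE is in $\mathrm P^{\#\mathrm P}$. If, in addition, $l$ is continuous at $\pi^+_{\rm off}$, CHARGE is #P-hard under polynomial-time Turing reductions.*

Within one pricing period, [1] gives $\tau_t=(T-t-1)\bar v$ and $\delta_t=0$. Thus part (a) holds even when every procrastination threshold is known in closed form.

The proof stores an array in the heights of evenly spaced kinks of $M_t$. A sloped demand curve moves each kink horizontally in proportion to its height. The marginal cost near a moved kink is therefore a nonlinear function of the stored entry. Averaging over renewable levels combines entries and cancels unwanted linear terms. Two intervals suffice to apply one Boolean gate to the whole array.

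A policy could be expensive to find and still cheap to run. The next theorem addresses this possibility.

**Theorem 2 (Limits of off-line computation).** *Fix a household satisfying A1–A2.*

*(a) If it is not curved, every instance has a table of $O(T)$ rationals of polynomial length from which an optimal charging action can be evaluated in polynomial time at every rational state. The table is computable in polynomial time with a #P oracle.*

*(b) Suppose it is curved. Unless PSPACE ⊆ P/poly, there is no polynomial $\psi$ such that, for every instance of length $L$ and every $b$, some Boolean circuit of size $\psi(L+b)$ decides CHARGE at all $b$-bit states in the net-zero zone.*

The circuit in (b) may depend arbitrarily on the instance. The bound therefore covers any controller that stores polynomially many bits and runs in polynomial time, however it was designed or trained.

### B. Computation of procrastination thresholds

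Moderate accuracy is attainable for every household.

**Proposition 1 (Approximate thresholds).** *For $0<\epsilon\le1$, step functions $\hat Q_t$ with $Q_t\le\hat Q_t\le Q_t+\epsilon\bar v$ can be computed in time polynomial in $1/\epsilon$ and the length of the instance and household data.*

The dependence on $1/\epsilon$ cannot be made polylogarithmic unless P = PSPACE. To state this, consider the single-device household
$$U(d)=3d-\tfrac12d^2,\quad \bar d=3,\quad \pi^-_{\rm off}=\tfrac12,\quad \pi^-_{\rm on}=1,\quad \pi^+_{\rm on}=2,\quad\gamma=3.\tag{2}$$

**Theorem 3 (Hardness of one threshold).** *Computing a threshold $\tau_0$ within $2^{-b}$, with $b$ given in unary, is PSPACE-hard in each of the following settings:*

*(a) any fixed household satisfying A1–A2 for which $\pi^+_{\rm off}$ is interior to a nonconstant affine piece of $l$;*

*(b) household (2) with i.i.d. renewables, when $\bar v$ and $\pi^+_{\rm off}\in(1,2)$ are part of the input.*

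*In both settings, it suffices to consider one off-peak interval followed by an on-peak period.*

For these horizons, the formulas of [1] determine every threshold except $\tau_0$. The one remaining number can encode an arbitrary polynomial-space computation.

## IV. Numerical Example

The following obstruction needs no complexity assumption. Take household (2) with $\bar v=1$ and $\pi^+_{\rm off}=3/2$. One off-peak interval is followed by $2k$ on-peak intervals. In the first $k$ of these, $r_t$ is 0 or 2 with equal probability. In the last $k$, $r_t=2$.

**Proposition 2 (Length of an exact threshold).** *For $k\ge1$, the threshold $\tau_0$ is unique and rational. Its denominator in lowest terms is at least $3^{2^k-1}$.*

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $\tau_0$ | $2/3$ | $204/145$ | $2787024/1293985$ |

A five-hour peak with five-minute intervals has $k=30$. The denominator then has more than $5\times10^8$ decimal digits.

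## V. Conclusion

Procrastination reduces the import and export decisions to thresholds. Under A1–A2, and unless PSPACE ⊆ P/poly, this reduction extends to a small, exactly optimal controller precisely for households that are not curved.

The hard instances use finely specified distributions and exponentially small price differences. They limit exact and high-precision solutions, and do not show that practical controllers lose appreciable surplus. We have not settled the case of i.i.d. renewables with all household data fixed, or that of the rectified normal distributions simulated in [1].

## Appendix: Proofs

We use two known hardness results. Deciding the truth of $\varphi=\exists x_1\forall x_2\cdots\phi$, where $\phi$ is a conjunction of clauses with at most three literals, is PSPACE-complete [11]. Counting the solutions of a 0–1 knapsack inequality is #P-hard (see [16]).

### A. Propositions to prove theorems

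**Proposition 3 (Marginal cost recursion).** *The smallest minimizer of $c_t(v,r)-pv$ on $[0,\bar v]$ is*
$$q_t(p,r)=\begin{cases}0,&p\le\pi_t^-,\\ [r-l(p)]_0^{\bar v},&\pi_t^-<p\le\pi_t^+,\\ \bar v,&p>\pi_t^+.\end{cases}$$
*Moreover,*
$$M_t(y)=\int_0^\gamma\Pr\{Q_{t+1}(p)+q_t(p,r_t)\le y\}\,dp.\tag{3}$$

*Proof.* The slopes of $c_t(\cdot,r)$ lie in $[\pi_t^-,\pi_t^+]$, which gives the outer cases. In the middle case, minimizing over all real $v$ separates into minimizing $\Phi_t(z)-pz$ and maximizing $U(\mathbf d)-p\mathbf 1^\top\mathbf d$. The smallest minimizer is $r-l(p)$. By convexity, restricting $v$ clips this value.

For fixed $r$, let $g(y)$ be the minimum in (1). By backward induction, $g$ is convex with slopes in $[0,\gamma]$. The minimizers of $g(y)-py$ are the sums of minimizers of $c_t(v,r)-pv$ and of $C_{t+1}(x)-px$. Hence $g'(y+)\ge p$ exactly when $Q_{t+1}(p)+q_t(p,r)\le y$. Integrate over $p$ and average over $r$. ∎

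The right derivative of $c_0(\cdot,r)$ at zero is $p_0(r)=\max\{p:q_0(p,r)=0\}$. Therefore
$$\text{CHARGE holds at }(y,r)\iff M_1(y-)>p_0(r).\tag{4}$$
We have $p_0(0)=\pi_0^+$. Also, $p_0(l(p))=p$ if $p\in(\pi_0^-,\pi_0^+)$ is interior to a sloped piece of $l$.

Suppose all intervals $t\ge1$ have the same rates $\pi^\pm$, and put $p(u)=\pi^-+(\pi^+-\pi^-)u$. Induction in (3) gives, for $y\ge0$ and $k<T$,
$$M_{T-k}(y)=p(F_k(y))+(\gamma-\pi^+)\mathbb 1\{y\ge k\bar v\}.\tag{5}$$
Here $F_0(y)=\mathbb 1\{y\ge0\}$, and $F_{k+1}$ is the distribution function of
$$F_k^{-1}(u)+q(p(u),r_{T-k-1}),\tag{6}$$
where the *rank* $u$ is uniform on $(0,1)$ and independent of the renewable. We count these steps backward from the deadline.

A *profile* is a nondecreasing, right-continuous function $G:\mathbb R\to[0,1]$ that vanishes on $x<0$. Its mass is $G(\infty)$. Define
$$HG(x)=\max\{u\ge0:u\le G(x-u)\}.$$
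This is the Moreau–Yosida regularization of $G$.

**Lemma 1.** *For profiles $G,G'$:*

1. *$HG(x)$ is the Lebesgue measure of $\{u\in(0,G(\infty)):G^{-1}(u)+u\le x\}$.*
2. *$HG(x+G(x))=G(x)$.*
3. *$HG$ is 1-Lipschitz, and $\|HG-HG'\|\le\|G-G'\|$.*

*Proof.* Part 1 follows from $G^{-1}(u)\le x-u\iff u\le G(x-u)$. For part 2, $u=G(x)$ is feasible in the definition of $H$, and no larger $u$ is.

For part 3, $HG$ is nondecreasing, and if $u$ is feasible at $x+\delta$, then $(u-\delta)^+$ is feasible at $x$. Likewise, if $u$ is feasible for $G$ and $G\le G'+\delta$, then $(u-\delta)^+$ is feasible for $G'$. ∎

Given $w\in(0,1]$ and distributions $D_1,\dots,D_m$ on $[0,\infty)$, define
$$G_0(x)=\mathbb 1\{x\ge0\},\qquad G_k(x)=w\,\mathbb E\,[HG_{k-1}(x-R_k)],\quad R_k\sim D_k.\tag{7}$$
The profile $G_k$ has mass $w^k$ and is 1-Lipschitz for $k\ge1$.

**Proposition 4 (Evaluating quantified formulas).** *Given $n$ in unary and a rational $w\in(0,1]$, one can compute in polynomial time a length $m$ depending only on $n$, an integer $\Lambda$, a rational $\varepsilon\in(0,1)$, and rational distributions $D_1,\dots,D_m$ on $[0,\Lambda]$ with at most 35 atoms each, with the following property.*

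*From any formula $\varphi$ on $n$ variables, one can compute in polynomial time rationals $x_\varphi\in[0,\Lambda]$ and $\theta_\varphi\in(0,1)$ such that*
$$G_m(x_\varphi)\ge\theta_\varphi+\varepsilon\ \text{ if $\varphi$ is true},\qquad G_m(x_\varphi)\le\theta_\varphi-\varepsilon\ \text{ if $\varphi$ is false}.\tag{8}$$

*Proof.* We give an exact construction and round it in the last step.

*Step 1: A game depending only on $n$.* Number all possible clauses $e=1,\dots,c$. Two players build a sum. First the variables are assigned in quantifier order. An assignment adds $8^e$ for each possible clause $e$ containing the literal made true. Then, for each $e$, the existential player makes three moves, each adding $0$ or $8^e$. That player wins if the total is
$$j_\varphi=\sum_e\big(3+\mathbb 1\{e\text{ occurs in }\varphi\}\big)8^e.$$
No digit exceeds 6, so there are no carries. A digit can always be completed to 3. It can be completed to 4 exactly when its clause is satisfied. The existential player therefore wins exactly when $\varphi$ is true.

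Number the $g=n+3c$ moves backward, and let $i_k,i_k'$ be the two options of move $k$. Put $s_0(j)=\mathbb 1\{j=0\}$. Let $s_k(j)$ be the maximum of $s_{k-1}(j-i_k)$ and $s_{k-1}(j-i'_k)$ for an existential move, and their minimum for a universal move. Then $s_g(j_\varphi)$ is the truth value of $\varphi$.

Put $J=8^{c+1}$ and $N=4J$. Both $j_\varphi$ and $\sum_k\max\{i_k,i_k'\}$ are at most $J$.

*Step 2: Several outputs from one step.* Suppose $HG$ is constant on $[Z,\infty)$. Consider $\ell\le7$ convex combinations
$$O_i(x)=\sum_{e=1}^5\lambda_{ie}HG(x+z_{ie}),\qquad |z_{ie}|\le Z,\quad i=1,\dots,\ell.$$
Let the next distribution put probability $\lambda_{ie}/\ell$ at $4Zi-z_{ie}$. It has at most 35 atoms, all in $[3Z,29Z]$. The next profile satisfies
$$G'(4Zi+x)=\frac w\ell\big(O_i(x)+(i-1)G(\infty)\big),\qquad |x|\le Z.\tag{9}$$
Indeed, earlier outputs evaluate $HG$ at arguments at least $2Z$, and later outputs at negative arguments. The profile $G'$ is constant on $[30Z,\infty)$.

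*Step 3: Storing the initial array.* Let $s$ take values in $\{-1,0,1\}$ on an integer window containing zero. We say $G$ *stores* $s$ at address $(X,A)$ with frame $(P,B,\eta,a,b)$, where $\eta>0$ and $a\ge b>0$, if
$$G(X+Pj+\zeta)=A+Bj+\eta s(j)+a\zeta+b|\zeta|\tag{10}$$
for every $j$ in the window and $|\zeta|\le4\eta$. Below, $\equiv$ means equality up to an additive constant independent of $j$ and $\zeta$.

Set $P_0=1$ and $P_{k+1}=P_k+(w/2)^k$. For $k<\log_2N$, let $D_{k+1}$ be uniform on $\{0,2^kP_{k+1}\}$. Inductively, $G_k$ consists of $2^k$ linear ramps starting at $0,P_k,2P_k,\dots$, each of width $P_k-1$ and height $(w/2)^k$. For $k=0$ the ramp is a jump. By Lemma 1, $H$ changes $P_k$ to $P_{k+1}$ in this description, and the two shifts then double the number of ramps.

At $k=\log_2N$, write $\Gamma=HG_k$, $P=P_{k+1}\in[2,3]$, and $\beta=(w/2)^k$. For $|j|\le J$, $|\zeta|\le\frac12$, and $e\in\{-1,0,1\}$,
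$$\begin{aligned}
E&:=\Gamma((N/2+j)P+\zeta)\equiv\beta j+\beta\zeta^+/(P-1),\\
V_e&:=\Gamma((j+e)P-\tfrac12+\zeta)=\beta(j+e)^+,\\
W_e&:=\Gamma((N+j+e)P-\tfrac12+\zeta)\equiv\beta j-\beta(j+e)^+.
\end{aligned}$$
Apply Step 2 with $Z=10N$ and $x=Pj+\zeta$ to the three outputs
$$\frac{E+V_{-1}+V_1+2W_0}5,\qquad\frac{E+W_{-1}+W_1+2V_0}5,\qquad\frac{E+2V_0+2W_0}5.$$
Since $(j-1)^+-2j^++(j+1)^+=s_0(j)$, the resulting profile stores $s_0$, $-s_0$, and $0$ on $[-J,J]$. They have the common frame
$$P,\qquad B=\frac{w\beta}5,\qquad\eta=\frac{w\beta}{15},\qquad a=b=\frac{w\beta}{30(P-1)}.$$

*Step 4: A nonlinear operation on arrays.* Suppose the arrays $0,f,f',h,-h$ are stored with a common frame. Define
$$\tilde a\pm\tilde b=\frac{a\pm b}{1+a\pm b},\qquad\kappa=1-\tilde a-\tilde b=\frac1{1+a+b}.$$
For an array $s$ at address $(X,A)$, define the reading
$$\rho(s,j,\vartheta)=HG\big(X+A+(P+B)j+\eta\vartheta+\zeta\big).$$
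For $|\vartheta|\le2$ and $|\zeta|\le\eta/2$, Lemma 1(2) and (10) give
$$\rho(s,j,\vartheta)=A+Bj+\eta s(j)+\tilde a\zeta'+\tilde b|\zeta'|,\qquad\zeta'=\zeta+\eta(\vartheta-s(j)).$$
The formula applies because $|\zeta'|\le4\eta$ and the map $x\mapsto x+G(x)$ does not shrink distances. In particular,
$$\begin{aligned}
\rho(0,j,0)&\equiv Bj+\tilde a\zeta+\tilde b|\zeta|,\\
\rho(f,j-i,2)&\equiv Bj+(\tilde a+\tilde b)\zeta+\kappa\eta f(j-i),\\
\rho(h,j,-\tfrac12)+\rho(-h,j,\tfrac12)&\equiv2Bj+2\tilde a\zeta+2\tilde b\eta\,h(j)^+.
\end{aligned}$$
The last line uses $|\zeta-z|+|\zeta+z|=2|z|$ for $|z|\ge|\zeta|$, and $|h+\frac12|=\frac12+h^+$ on $\{-1,0,1\}$.

Form a convex combination with the following weights:

- $\tilde b/2$ on each of $\rho(f,j-i,2)$ and $\rho(f',j-i',2)$;
- $\kappa/4$ on each of $\rho(h,j,-\frac12)$ and $\rho(-h,j,\frac12)$;
- $\lambda_0=1-\tilde b-\kappa/2$ on $\rho(0,j,0)$.

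Here $\lambda_0\ge\frac12$, since $2\tilde b\le1-\kappa$. Step 2, with $x=(P+B)j+\zeta$, now stores any $\ell\le7$ arrays of the form
$$f(j-i)+f'(j-i')+h(j)^++\text{constant}\tag{11}$$
that take values in $\{-1,0,1\}$. Their window consists of the $j$ for which all entries read were stored. Their common frame is
$$P'=P+B,\qquad(B',\eta',a',b')=\frac w\ell\Big(B,\ \frac{\tilde b\kappa\eta}2,\ \tilde a+\tilde b^2,\ \lambda_0\tilde b\Big).\tag{12}$$
We have $a'\ge b'>0$ and $4\eta'\le(1-\kappa)\kappa\eta\le\eta/4$. Thus (10) holds on the required range of $\zeta$.

*Step 5: Playing the game.* Suppose $0$ and $\pm s_{k-1}$ are stored. Write $\sigma=s_{k-1}(j-i_k)$ and $\sigma'=s_{k-1}(j-i_k')$. One use of (11) stores the seven arrays
$$0,\quad\pm\sigma',\quad\pm(\sigma-\sigma'),\quad\pm(\sigma+\sigma'-1).$$
A second use stores $0,s_k,-s_k$, in this order, through the identities
$$\begin{aligned}
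\max\{\sigma,\sigma'\}&=\sigma'+(\sigma-\sigma')^+,&-\max\{\sigma,\sigma'\}&=-1+(1-\sigma-\sigma')^+,\\
\min\{\sigma,\sigma'\}&=(\sigma+\sigma'-1)^+,&-\min\{\sigma,\sigma'\}&=-\sigma'+(\sigma'-\sigma)^+.
\end{aligned}$$
The left end of the window advances by $\max\{i_k,i_k'\}$, so the window always contains $[0,J]$.

Throughout, $P+B\le4$, because $B$ starts at most $1/5$ and shrinks by a factor of at least 3 per step. Equation (10) at $j=\zeta=0$ gives $|A|\le2$. After a step with parameter $Z$, every address has $X\le28Z$. The next offsets are at most $28Z+4J+4$ in absolute value, so the next step can use $40Z$.

After $m=\log_2N+1+2g$ steps, use the address and frame of $s_g$ to set
$$x_\varphi=X+Pj_\varphi,\qquad\theta_\varphi=A+Bj_\varphi+\eta/2.$$
Then $G_m(x_\varphi)-\theta_\varphi$ equals $\eta/2$ if $\varphi$ is true and $-\eta/2$ otherwise. Since $s_g$ is the second of three outputs, (9) gives $G_m(x_\varphi)\in[w^m/3,2w^m/3]$. Also $\eta\le w^m/15$, so $\theta_\varphi\in[\eta,1-\eta]$. Take $\Lambda$ to be 40 times the last $Z$.

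*Step 6: Precision.* The profiles are 1-Lipschitz, so $a+b\le1$. Hence $\kappa\ge\frac12$ and
$$\tilde b=\frac{b}{(1+a+b)(1+a-b)}\ge\frac b4.$$
By (12), $b'\ge wb/56$ and $\eta'\ge wb\eta/112$. Thus $\log(1/\eta)$ remains polynomially bounded, as does $\log\Lambda$.

All atoms, probabilities, addresses, and frames arise from polynomially many arithmetic operations. Intermediate values are at most exponentially large, and all divisors are at least one. Fixed-point arithmetic therefore computes them within $\delta$ in time polynomial in the input length and $\log(1/\delta)$. We can do so while keeping the atoms nonnegative and the probabilities nonnegative with sum one.

By Lemma 1(3), this changes $G_m$ by at most $36m\delta$. It changes each of $x_\varphi,\theta_\varphi$ by at most $(J+2)\delta$. Choose $\delta$ with $(36m+2J+4)\delta\le\eta/4$, and a rational $\varepsilon\in[\eta/8,\eta/4]$, both of polynomial length. Then (8) holds. ∎

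Put $K=m(\Lambda+2)$. The next lemma realizes (7) in any curved household.

**Lemma 2 (Embedding).** *Let $w=1$. Suppose $l(p(u))$ is affine with slope $-\lambda<0$ near $[\alpha,\alpha+\nu]\subset(0,1)$, and $0<\lambda\nu K<\bar v/2$. Use the following renewables in (6):*

- *Step 1: $r=0$ with probability $\alpha$, and otherwise $r=\bar v+\mathbf 1^\top\bar{\mathbf d}$.*
- *Step 2: $r=0$ with probability $\nu/(1-\alpha)$, and otherwise $r=l(p(\alpha))+\bar v/2$.*
- *Step $k+2$, for $1\le k\le m$: $r=l(p(\alpha))+\lambda\nu R_k$.*

*Then*
$$F_{m+2}(\bar v+\lambda\nu x)=\alpha+\nu G_m(x),\qquad0\le x\le K.\tag{13}$$

*Proof.* Step 1 puts mass $\alpha$ at zero and the rest at $\bar v$. In Step 2, $r=0$ moves nothing. The other value moves ranks below $\alpha$ by at most $\bar v/2$, and ranks above $\alpha$ by at least $\bar v/2$. This leaves three parts: mass $\alpha$ in $[0,\bar v/2]$, an atom of mass $\nu$ at $\bar v$, and the rest in $[3\bar v/2,\infty)$.

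In each later step, the lower part moves right by at most $\lambda\nu\Lambda$. A middle rank $u=\alpha+\nu u'$ moves by exactly $\lambda\nu(u'+R_k)$. The upper part never moves left. Since $\lambda\nu K<\bar v/2$, the lower part stays below $\bar v$ and the middle part stays below $3\bar v/2$. The parts therefore keep their order. By Lemma 1(1), the rescaled middle part follows (7). ∎

### B. Proof of Theorem 1

*Hardness in (a).* By A1, the two intervals $(\pi^-_{\rm off},\pi^+_{\rm off})$ and $(\pi^-_{\rm on},\pi^+_{\rm on})$ cover $(\pi^-_{\rm off},\pi^+_{\rm on})$. One of them meets a sloped piece of $l$. Use its rates in all $T=m+3$ intervals.

Fix a rational $\alpha\in(0,1)$ with $p(\alpha)$ interior to this piece. Apply Proposition 4 with $w=1$, and Lemma 2 with a sufficiently small $\nu$ of polynomial length. Set
$$y=\bar v+\lambda\nu x_\varphi,\qquad r=l\big(p(\alpha+\nu\theta_\varphi)\big).\tag{14}$$
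By (4), (5), (8), (13), and continuity of $G_m$, CHARGE holds exactly when $\varphi$ is true. The state is in the net-zero zone, because $y<(T-1)\bar v$ and $l(\pi^+)\le r\le l(\pi^-)$.

*Membership in (a).* With its jumps filled in, the graph of $M_t$ is a monotone polygonal chain with rational vertices. A step of (3) adds $q_t$ horizontally for each atom and then averages the resulting chains vertically.

Let $L$ be the input length. If the old chain has $S$ vertices of $b$ bits, the new one has $O(L(S+L))$ vertices of $O(L(b+L))$ bits, without reducing fractions. All chains therefore have descriptions of length $2^{\mathrm{poly}(L)}$.

A step consists of sorting, interpolation, and summation of rationals. These operations are in uniform NC, so they use space polylogarithmic in the description length [15]. Composing $T$ steps, and recomputing intermediate bits when needed, uses polynomial space. We can then test (4) exactly.

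*Membership in (b).* Let $\Pi$ consist of the four rates and the jumps of $l$ in $(\pi^-_{\rm off},\pi^+_{\rm on})$. The cost $c_t(\cdot,r)$ is piecewise linear, with slope $p\in\Pi$ on $[q_t(p,r),q_t(p+,r)]$. It is optimal to continue along this piece while $y-v>Q_{t+1}(p)$. Thus an optimal action is
$$v=\sum_{p\in\Pi}\big[y-Q_{t+1}(p)-q_t(p,r)\big]_0^{\,q_t(p+,r)-q_t(p,r)}.\tag{15}$$

All values of $q_t$ at the renewable atoms have a common denominator $D$ of polynomial length. By (3), every $Q_t(p)$ lies in $D^{-1}\mathbb Z\cap[0,T\bar v]$, and $C_t$ is affine between grid points.

Discard the terms $c_t(0,r_t)$, which do not affect decisions. Given the later values $Q_s(p)$, formula (15) expresses $C_t(y)$ at a grid point as a sum over renewable paths. Each summand is computable in polynomial time, and the summands have a known common denominator of polynomial length. A #P oracle evaluates the sum.

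Bisection on the grid then finds $Q_t(p)$, the smallest minimizer of $C_t(y)-py$. Proceeding backward gives all $Q_t(p)$ with $p\in\Pi$. A finite difference gives $M_1(y-)$, which decides (4).

*Hardness in (b).* We adapt the counting reduction of [5]. Take positive integers $a_1,\dots,a_m$ and an integer $0\le b\le\sum a_k$. Let interval 0 be off-peak and the rest on-peak. Define $u^*\in(0,1)$ by $p(u^*)=\pi^+_{\rm off}$.

Choose $\nu>0$ so that $l(p(u))$ is constant near $[u^*-\nu,u^*+\nu]\subset(0,1)$. Choose $\sigma>0$ with $\sigma(1+\sum a_k)<\bar v/2$. For $\theta\in(0,1)$, set $\alpha=u^*-\nu\theta$.

Use the first two steps of Lemma 2, followed by $r=l(p(\alpha))+\sigma R_k$ with $R_k$ uniform on $\{0,a_k\}$. The three parts again remain separate, and the middle part moves by $\sigma R_k$. Hence CHARGE holds at $(\bar v+\sigma(b+\frac12),0)$ exactly when $\Pr\{\sum R_k\le b\}>\theta$. Bisection on $\theta$ counts the knapsack solutions. ∎

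### C. Proof of Theorem 2

For (a), store the values $Q_t(p)$, $p\in\Pi$, computed above, and use (15).

For (b), the instance in the proof of Theorem 1(a) depends only on $n$. The formula enters only through the state (14), which is computable in polynomial time. Polynomial-size circuits for this sequence of instances would therefore decide all quantified formulas, giving PSPACE ⊆ P/poly. ∎

### D. Proof of Theorem 3

*Part (a).* Let interval 0 be off-peak and the rest on-peak, with $p(u^*)=\pi^+_{\rm off}$. Apply Lemma 2 with $\alpha=u^*-\nu\theta_\varphi$, and put $y=\bar v+\lambda\nu x_\varphi$. Since $G_m$ is 1-Lipschitz, (8) and (13) show that every threshold satisfies
$$\tau_0\le y-\lambda\nu\varepsilon\ \text{ if $\varphi$ is true},\qquad\tau_0\ge y+\lambda\nu\varepsilon\ \text{ if $\varphi$ is false}.$$
Polynomially many bits distinguish these cases.

*Part (b).* We put all steps of (7) into one distribution and show that their intended order separates from every other order.

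Apply Proposition 4 with $w=1/(m+1)$, which is possible because $m$ does not depend on $w$. Set
$$Z=2m+4,\qquad\bar v=Z^{m+1}+2,\qquad\nu=\frac{\varepsilon w^m}{2(m+1)K}.$$
In particular, $\nu K<w^m$ and $\nu<w/2$. In each interval, independently draw a *letter* and a renewable as follows.

| Letter | Probability | Renewable |
|---|---|---|
| $0$ | $\nu$ | $0$ |
| $i\in\{1,\dots,m\}$ | $w$ | $2+Z^i+\nu R$, with $R\sim D_i$ |
| $m+1$ | $w-\nu$ | $2+Z^{m+1}$ (take $R=0$) |

Use $m+1$ on-peak intervals. For household (2), $q(p(u),r)=[r-2+u]_0^{\bar v}$.

*A particle representation.* Realize (6) by a process $X_k$ with distribution function $F_k$. Its rank $u_k$ is drawn uniformly from $[F_k(X_k-),F_k(X_k)]$. Then $u_k$ is uniform on $(0,1)$ and independent of later letters. Letter 0 leaves $X_k$ unchanged, and letter $i\ge1$ adds $Z^i+\nu R+u_k$.

Thus $F_{k+1}$ is a convex combination of $F_k$ and translates of $HF_k$. Every $F_k$ is therefore 1-Lipschitz on $[0,\infty)$.

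Write $X_k=\Sigma_k+Y_k$, where $\Sigma_k$ is the sum of the terms $Z^i$. For $k\le m+1$ we have $0\le Y_k\le2k<Z$. Consequently,
$$u_k\ge\beta_k(\Sigma_k),\qquad\text{where }\beta_k(s)=\Pr\{\Sigma_k<s\}.$$
The function $\beta_k(s)$ is nondecreasing in $s$ and nonincreasing in $k$. For $0\le k\le m$, define
$$\omega_k=(0,1,\dots,k),\qquad S_k=\sum_{i=1}^kZ^i,\qquad\alpha_k=\beta_{k+1}(S_k),\qquad\xi_k=\sum_{i<k}\alpha_i.$$
By uniqueness of base-$Z$ digits, a word of length $k+1$ has $\Sigma_{k+1}=S_k$ exactly when it is a permutation of $\omega_k$.

*Other orders contribute little.* We claim that
$$\Pr\{\Sigma_{k+1}=S_k,\ \text{word}\ne\omega_k,\ Y_{k+1}\le\xi_k+\nu K\}\le\nu^2K.\tag{16}$$
In a permutation of $\omega_k$, the $i$th nonzero letter follows at most $i$ letters, including $i-1$ distinct nonzero ones. The rank added at this letter is therefore at least $\beta_i(S_{i-1})=\alpha_{i-1}$.

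Suppose the nonzero letters are not increasing. For some $2\le i\le k$, the first $i-1$ of them include a letter at least $i$. The rank added at the $i$th is then at least
$$\beta_i(Z^i)\ge\alpha_{i-1}+w^i.$$
The inequality holds because the word consisting of $i$ copies of letter $i-1$ has its sum in $[S_{i-1},Z^i)$. Hence $Y_{k+1}\ge\xi_k+w^m>\xi_k+\nu K$, and these words contribute nothing to (16).

The remaining words are obtained by moving the 0 to a later position. Their total probability is $k\nu w^k\le\nu$. Their first letter adds $u_0$, which is uniform and independent of the word. Since $\alpha_0=0$, they have $Y_{k+1}\ge\xi_k+u_0$. This proves (16).

*The intended order follows (7).* Define
$$\hat G_k(x)=\nu^{-1}\Pr\{\text{word}=\omega_k,\ Y_{k+1}\le\xi_k+\nu x\}.$$
Since $\xi_k+\nu K<Z$, (16) gives, for $0\le x\le K$,
$$F_{k+1}(S_k+\xi_k+\nu x)=\alpha_k+\nu\big(\hat G_k(x)+e_k(x)\big),\qquad0\le e_k(x)\le\nu K.\tag{17}$$
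We have $\hat G_0=G_0$. After the word $(0)$, the rank is uniform on $(0,\nu)$, so also $\hat G_1=G_1$.

For $k\ge1$, $\hat G_k$ is continuous, and the rank after $\omega_k$ is given by (17). With probability $w$ the next letter is $k+1$. The rescaled position $x$ then becomes
$$x+\hat G_k(x)+e_k(x)+R_{k+1}.$$
Inductively, it lies in $[0,k(\Lambda+2)]$ after $\omega_k$, so (17) always applies. By Lemma 1, omitting $e_k$ changes the next profile by at most $\nu K$, and earlier errors do not grow. Therefore $\|\hat G_m-G_m\|\le m\nu K$. At $y=S_m+\xi_m+\nu x_\varphi$,
$$|F_{m+1}(y)-\alpha_m-\nu G_m(x_\varphi)|\le(m+1)\nu^2K\le\nu\varepsilon/2.\tag{18}$$

*The reduction.* Classify the words with $\Sigma_{k+1}<S_k$ by the largest letter $i\in\{1,\dots,k\}$ that is absent. The letters $i+1,\dots,k$ must appear once each, and all other letters must be below $i$. Thus
$$\alpha_k=\sum_{i=1}^k\frac{(k+1)!}{(i+1)!}\,w^{k-i}\big(\nu+(i-1)w\big)^{i+1},$$
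which is computable in polynomial time.

Set $\pi^+_{\rm off}=1+\alpha_m+\nu\theta_\varphi$. A word beginning with letter $m+1$ has sum above $S_m$, so $\alpha_m\le1-w+\nu$. Hence $\pi^+_{\rm off}\in(1,2)$.

By (5), (8), (18), and the Lipschitz bound, $\tau_0\le y-\nu\varepsilon/2$ if $\varphi$ is true, and $\tau_0\ge y+\nu\varepsilon/2$ otherwise. ∎

### E. Proof of Proposition 1

Round each $q_t$ up to a multiple of $h=\bar v/\lceil T/\epsilon\rceil$, and run (3) with the rounded functions $\hat q_t$. The map from $Q_{t+1}+q_t$ to $Q_t$ is monotone and commutes with adding a constant. Induction gives
$$Q_t\le\hat Q_t\le Q_t+(T-t)h.$$

Each resulting $\hat M_t$ is a step function with $O(T^2/\epsilon)$ steps. For fixed $y$ and $r$, the prices satisfying $\hat Q_{t+1}(p)+\hat q_t(p,r)\le y$ form an interval starting at zero. Its right endpoint is a value of $\hat M_{t+1}$ or a jump of $\hat q_t(\cdot,r)$. A common denominator of the values therefore grows by only polynomially many bits per step, and the recursion runs in polynomial time. ∎

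### F. Proof of Proposition 2

In (6), $r=2$ applies $H$ and $r=0$ applies the identity. The last $k$ intervals give $F_k(y)=y/k$ on $[0,k]$. Each remaining on-peak step maps $F$ to $(F+HF)/2$.

If $F(y)=y/\omega$ on $[0,k]$, then $HF(y)=y/(\omega+1)$ there. The inverse slope therefore starts at $k$ and evolves by
$$\omega'=\frac{2\omega(\omega+1)}{2\omega+1}\in[\omega,\omega+\tfrac12].$$
After $k$ steps, $\omega\le3k/2$. Thus $F_{2k}(y)=\frac12$ has the unique solution $\tau_0=\omega/2<k$.

Suppose $\omega=a/b$ is in lowest terms with $b$ odd, as holds initially. Then
$$\omega'=\frac{2a(a+b)}{b(2a+b)}.$$
Both $b$ and $2a+b$ are odd and coprime to $a$ and $a+b$. The new fraction is therefore in lowest terms, with an odd denominator $b'$. Since $a\ge b$, we have $3b'\ge(3b)^2$.

Starting from $b=1$, the final denominator is at least $3^{2^k-1}$. The final numerator is even, so $\tau_0$ has the same denominator. ∎
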